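# The Exact Sample Complexity of Sparse Single-Index Models with Unknown Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, how many Gaussian measurements are needed to estimate an $s$-sparse direction in $\mathbb R^p$ from a single-index model whose transfer function and noise are both unknown. Let $J(t)$ be the information that the response carries about a projection whose angle to the true direction has sine $t$. For every model with $0<J(0)<\infty$, accuracy $r$ costs exactly $s\log(p/s)/(J(0)-J(r))$ measurements, and knowing the model would not help. For noise inside a strictly monotone transfer, we also find the threshold when $J(0)=\infty$, assuming only a logarithmic moment of the noise. That threshold is of smaller order than the squared Gaussian width. Without noise and with $s$ a power of $p$, it equals $s\log p/\log s$, compared with $s+1$ for a known transfer. The upper bounds allow general structures and use only the ordering of the responses. Our estimators are not computationally efficient.

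## 1. Introduction

In a single-index model (SIM), a real response $y$ depends on a measurement vector $\mathbf x\in\mathbb R^p$ through one projection,
$$y\sim W(\,\cdot\mid\langle\theta^*,\mathbf x\rangle).\tag{1}$$
The goal is to estimate the unit vector $\theta^*$ without knowing the channel $W$. Three cases are standard.

- **One-bit compressed sensing (1-bit CS):** $y$ is a possibly corrupted sign of $\langle\theta^*,\mathbf x\rangle$.
- **Generalized linear models:** $W$ is an exponential family with an unspecified link.
- **Noise in monotone transfer:** for an unknown strictly increasing $f$ and independent noise $\epsilon$ of unknown law,
$$y=f(\langle\theta^*,\mathbf x\rangle+\epsilon).\tag{2}$$

Chen & Banerjee (2017) treat all three with $U$-statistics, and handle (2) through pairwise comparisons of the responses. For $s$-sparse $\theta^*$, they reach accuracy $r$ with $O(s\log p/(\beta^2r^2))$ Gaussian measurements, where $\beta$ depends on the channel and the statistic. This leaves open which functional of the channel really sets the sample size, whether Gaussian width is the right measure of structure, and how much the ignorance of $f$ costs.

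Other guarantees for nonlinear observations are likewise sufficient conditions up to constants or logarithms (Plan & Vershynin, 2016; Abdalla et al., 2026). The optimal accuracy of 1-bit CS is known up to logarithms (Jacques et al., 2013; Matsumoto & Mazumdar, 2022). Exact thresholds have been obtained for *known* channels, either for support recovery (Scarlett & Cevher, 2017) or under discrete priors (Reeves et al., 2019; Luneau et al., 2020). For arbitrary sparse vectors in the Gaussian linear model, the exact constant is known when $n\gg s\log p$ (Su & Candès, 2016), and Verzelen (2012) gives the risk at smaller $n$ up to constants in an exponent. Recovery of unstructured vectors from orderings was studied by Nguyen et al. (2011) and, with rates optimal up to logarithms, by Pan et al. (2026).

In this paper, we answer the three questions for sparse vectors by matching upper and lower bounds. When a response carries finite information, the sample size is set by one conditional mutual information, and ignorance of the channel is free. When it carries infinite information, Gaussian width overstates the sample size. In model (2), the unknown transfer then limits the usable precision of a measurement to $1/n$.

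Several ingredients are borrowed. Sequential mixtures with entropy bounds follow Yang & Barron (1999). Reducing a predictor to its influential subspace follows Diakonikolas et al. (2021). Selection by empirical mutual information and integration of a maximized likelihood come from universal coding (Csiszár & Körner, 1981; Shtarkov, 1987). The decomposition by overlap in the lower bounds is related to Scarlett & Cevher (2017) and Reeves et al. (2019).

Section 2 treats general SIMs. Section 3 treats model (2) with infinite information. Section 4 contains all proofs, and Section 5 concludes.

## 2. Optimal Estimation for General Channels

### 2.1. Assumptions and Preliminaries

The samples $(\mathbf x_i,y_i)$ are i.i.d., with $\mathbf x_i\sim N(0,\mathbf I_p)$ forming the rows of $\mathbf X$. Write $u=\langle\theta^*,\mathbf x\rangle$. The channel is fixed, and $y$ is not independent of $u$. Error is measured by
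$$\sin(\theta,\theta^*)=\sqrt{1-\langle\theta,\theta^*\rangle^2},$$
since the sign is not identifiable in general. Statements about sparse vectors refer to the limit $s\to\infty$, $p/s\to\infty$, and we set
$$\Lambda=s\log(p/s).$$
Logarithms are natural, "w.h.p." means with probability tending to one, and $g$ is a standard Gaussian with distribution function $\Phi$. Constants may depend on the channel and on parameters declared fixed.

Define the *information profile*
$$J(t)=I(\langle\theta,\mathbf x\rangle;y),\qquad\text{for any unit }\theta\text{ with }\sin(\theta,\theta^*)=t.$$
It is unchanged by strictly increasing transformations of $y$. In model (2), let $h(t)$ be the differential entropy of $\epsilon+tg$.

**Lemma 1.**

*(a) $J$ is nonincreasing, $J(1)=0$, and $J(b)-J(t)\le\log(t/b)$ for $0<b\le t\le1$.*

*(b) $J:[0,1]\to[0,\infty]$ is continuous, and $\tau\mapsto J(\sqrt\tau)$ is convex. In particular, $J(r)<J(0)$ for $r>0$.*

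*(c) In model (2) with $\mathbb E\log(1+|\epsilon|)<\infty$, uniformly in $0<t\le1$,*
$$J(t)=h(1)-h(t)=\log(1/t)-H(\lfloor\epsilon/t\rfloor)+O(1).$$

### 2.2. A Universal Estimator

The structure enters through a finite set $\mathcal N$ of unit vectors, typically a net of the parameter set. Besides $n$ training samples, we use $K=\lfloor\log\log n\rfloor$ reference responses $y_1^\circ,\dots,y_K^\circ$ and $\lceil\sqrt n\rceil$ validation samples. These $o(n)$ extra samples do not affect any threshold. Put
$$\ell_k(y)=\#\{j\le k:y_j^\circ\le y\},\qquad [v]_k=\lceil k\Phi(v)\rceil.$$
Let $\psi_j$ be the orthonormal Hermite polynomials. Let $\Psi_j(\mathbf x)$ be the symmetric tensors with $\langle\Psi_j(\mathbf x),\theta^{\otimes j}\rangle=\psi_j(\langle\theta,\mathbf x\rangle)$ for unit $\theta$.

**Forecasting.** For $2\le k\le K$, an *expert* is a pair $(\theta,Q)$. Here $\theta\in\mathcal N$, and $Q(a\mid j)$, for $0\le a\le k$ and $1\le j\le k$, is a table of positive multiples of $k^{-3}$ with $\sum_aQ(a\mid j)\le1$. For $i\le n$, let $F_{k,i}(a\mid\mathbf x)$ be the average of $Q(a\mid[\langle\theta,\mathbf x\rangle]_k)$ over experts, with weights proportional to
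$$\prod_{i'<i}Q\big(\ell_k(y_{i'})\mid[\langle\theta,\mathbf x_{i'}\rangle]_k\big).$$

**Reduction.** For $a\le k$ and $1\le j\le K$, view
$$T_{a,j}=\mathbb E_{\mathbf x}\big[-\log F_{k,i}(a\mid\mathbf x)\,\Psi_j(\mathbf x)\big]$$
as a $p\times p^{j-1}$ matrix. Let $V_{k,i}$ be spanned by the left singular vectors of these matrices whose singular values exceed $K^{-3}$.

**Selection.** Let $\mathcal L$ be the union of minimal $1/K$-nets of the unit spheres of all $V_{k,i}$. Output the $\hat\theta\in\mathcal L$ that maximizes the empirical mutual information of $[\langle\theta,\mathbf x\rangle]_K$ and $\ell_K(y)$ on the validation samples.

The estimator uses only comparisons of responses. It needs neither the channel nor the target accuracy.

### 2.3. Recovery Analysis

The first theorem holds for every structure.

**Theorem 1.** *Fix $\eta>0$ and $0<\delta<r<1$ with $J(\delta)>J(r)$. If $n\to\infty$ and*
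$$n\ge(1+\eta)\frac{\log|\mathcal N|}{J(\delta)-J(r)},$$
*then $\sin(\hat\theta,\theta^*)\le r$ w.h.p., uniformly over $p$, $\mathcal N$ and unit vectors $\theta^*$ within distance $\delta$ of $\mathcal N$.*

For sparse vectors, it cannot be improved.

**Theorem 2.** *Suppose $J(0)<\infty$. Fix $r,\eta\in(0,1)$ and let*
$$N(r)=\frac{s\log(p/s)}{J(0)-J(r)}.$$

*(a) If $n\ge(1+\eta)N(r)$, then $\hat\theta$, with a net depending only on $(s,p)$, satisfies $\sin(\hat\theta,\theta^*)\le r$ w.h.p., uniformly over $s$-sparse $\theta^*$.*

*(b) If $n\le(1-\eta)N(r)$, then every estimator $\tilde\theta$, even one that knows $W$, satisfies*
$$\sup_{\theta^*\ s\text{-sparse}}\mathbb P\big(\sin(\tilde\theta,\theta^*)>r\big)\to1.$$

**Remark:** No monotonicity, smoothness or moment condition is imposed. The theorem also covers channels for which every statistic of Chen & Banerjee (2017) has $\beta=0$, such as noisy phase retrieval.

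### 2.4. Application to 1-bit CS and Additive Noise

Evaluating $J$ gives the following thresholds.

**Corollary 1.** *For noiseless 1-bit CS, with $H_2$ the binary entropy,*
$$N(r)=\frac{s\log(p/s)}{\mathbb E\,H_2\big(\Phi(g\sqrt{1-r^2}/r)\big)}.$$
*In model (2), if $\epsilon$ has a logarithmic moment and finite differential entropy, then $N(r)=\Lambda/(h(r)-h(0))$. In particular, for $\epsilon\sim N(0,\sigma^2)$,*
$$N(r)=\frac{2s\log(p/s)}{\log(1+r^2/\sigma^2)}.$$

**Remark:** As $r\to1$, the last formula becomes the threshold of Reeves et al. (2019) for binary signals. As $r\to0$, it gives the constant of Su & Candès (2016). Here it holds at every fixed accuracy, for all sparse vectors, with both transfer and noise unknown.

## 3. Monotone Transfer below the Gaussian Width

If $J(0)=\infty$, Theorem 1 shows that any fixed positive multiple of $\Lambda$ measurements is enough. We now locate the threshold for model (2). Throughout this section, $\mathbb E\log(1+|\epsilon|)<\infty$ and $z_i=\langle\theta^*,\mathbf x_i\rangle+\epsilon_i$.

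### 3.1. Estimator with Compressible Residuals

The grid $G=\{\tan(\pi j/2n):|j|<n\}$ cuts $\mathbb R$ into $2n$ cells. They have equal mass under the Cauchy density $\mu(\xi)=1/(\pi(1+\xi^2))$. For $\boldsymbol\xi\in\mathbb R^n$, define
$$M(\boldsymbol\xi)=\max_P\prod_{i=1}^n2n\,P(\operatorname{cell}(\xi_i))\,\mu(\xi_i),$$
where $P$ ranges over probability vectors on the cells. Let $\mathcal Z$ consist of the vectors in $G^n$ that are nondecreasing along the ordering of $y_1,\dots,y_n$. The estimator is
$$\check\theta\in\operatorname*{argmax}_{\theta\in\mathcal N}\ \max_{\hat{\mathbf z}\in\mathcal Z}M(\hat{\mathbf z}-\mathbf X\theta).\tag{3}$$

**Proposition 1.** *Let $1/n\le\delta\le1$, and let $\theta^*$ be within distance $\delta$ of $\mathcal N$. As $n\to\infty$, w.h.p.,*
$$\sin(\check\theta,\theta^*)\le C\exp\Big(\frac{\log|\mathcal N|}{n}-J(\delta)\Big).$$
*The constant and the bound on the failure probability depend only on the noise law.*

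### 3.2. The Threshold for Sparse Parameters

Define
$$n^*=\min\Big\{n:\ nJ(\delta)\ge s\log\frac{p}{s\delta}\ \text{ for some }\delta\in[1/n,1]\Big\}.\tag{4}$$
To avoid choosing $\delta$, we compute (3) with a $\delta$-net of the sparse unit vectors for every dyadic $\delta\in[1/n,1]$, and add the results to $\mathcal L$. The resulting $\hat\theta$ still satisfies Theorem 2(a).

**Theorem 3.** *In model (2), suppose $J(0)=\infty$, and fix $r,\eta\in(0,1)$. Then $s<n^*=o(\Lambda)$, and the following hold.*

*(a) If $n\ge(1+\eta)n^*$, then $\sin(\hat\theta,\theta^*)\le r$ w.h.p., uniformly over $s$-sparse $\theta^*$ and strictly increasing $f$.*

*(b) If $n\le(1-\eta)n^*$, then every estimator $\tilde\theta$, even one that knows the noise law and uses the values $y_i$, satisfies*
$$\sup_{\theta^*,f}\mathbb P\big(\sin(\tilde\theta,\theta^*)>r\big)\to1.$$

**Remark:** Since $n^*$ does not depend on $r$, the minimax error falls from $1$ to $0$ at this point. Theorems 2 and 3 together settle model (2) for every noise law with a logarithmic moment, using one estimator.

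The threshold is explicit when the noise has an *information dimension* $d=\lim_{\delta\to0}H(\lfloor\epsilon/\delta\rfloor)/\log(1/\delta)$.

**Corollary 2.** *If $d<1$ and $\log\log p=o(\log s)$, then*
$$n^*=(1+o(1))\,\frac{s\log p}{(1-d)\log s}.$$

**Remark:** Zero noise and discrete noise have $d=0$. A law with discrete mass $\alpha$ and an absolutely continuous remainder has $d=1-\alpha$ (Rényi, 1959). For $s=p^\gamma$ and no noise, the threshold is $s/\gamma$, whereas $s+1$ measurements suffice when $f$ is known. The unknown transfer therefore costs a factor $1/\gamma$, while Gaussian width bounds charge a factor of order $\log p$.

Without noise, we can also describe the error beyond the threshold.

**Theorem 4.** *Let $\epsilon=0$, fix $\eta\in(0,1)$, and suppose $(1+\eta)s\le n=o(\Lambda)$. With a $1/n$-net, estimator (3) satisfies w.h.p.*
$$\sin(\check\theta,\theta^*)\le\frac Cn\Big(\frac ps\Big)^{s/(n-s)}.$$
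*For every estimator, there are an $s$-sparse $\theta^*$ and a strictly increasing $f$ for which the error is w.h.p. at least*
$$\frac12\min\Big\{1,\ \frac1n\Big(\frac ps\Big)^{(1-\eta)s/(n-s)}\Big\}.$$

## 4. Lemmas and Proofs

We use two standard properties of mutual information. It is lower semicontinuous under weak convergence, and it is the supremum of its values over finite quantizations. Comparison with weights proportional to $(1+|j|)^{-2}$ also gives, for integer-valued $A$,
$$H(A)\le C+2\,\mathbb E\log(1+|A|).\tag{5}$$
Our sparse $\delta$-nets are unions, over supports, of maximal $\delta$-separated subsets of the unit sphere. They satisfy
$$\log|\mathcal N|\le\Lambda+s\log(3e/\delta).\tag{6}$$

### 4.1. Proof of Lemma 1

Realize $u=B_1$ for a Brownian motion $B$, so that $J(\sqrt{1-q})=I(B_q;y)$. For $q<q'<1$, data processing gives
$$0\le I(B_{q'};y)-I(B_q;y)=I(B_{q'}-B_q;y\mid B_q)\le\tfrac12\log\tfrac{1-q}{1-q'}.$$
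This proves (a), and continuity on $(0,1]$. Continuity at $0$ follows from monotonicity and lower semicontinuity.

For independent $A,A',A''$, we have $I(A;y\mid A')\le I(A;y\mid A',A'')$. Apply this to Brownian increments over disjoint intervals. Their joint information about $y$ depends only on their total length, so the increment of $q\mapsto I(B_q;y)$ over a fixed step is nondecreasing in $q$. This proves convexity. If $J(0)$ is finite, then $J(r)\le(1-r^2)J(0)<J(0)$. Otherwise $J(r)<J(0)$ by (a).

For (c), $y$ determines $z$, which gives $J(t)=h(1)-h(t)$. Put $A=\lfloor\epsilon/t\rfloor$. Given $A$, the variable $\epsilon+tg$ has variance at most $2t^2$, so $h(t)\le H(A)+\log t+C$. Conversely,
$$h(t)-\log(t\sqrt{2\pi e})=I(\epsilon;\epsilon+tg)\ge H(A)-H(A\mid\epsilon+tg)\ge H(A)-C,$$
by (5) applied to $A-\lfloor\epsilon/t+g\rfloor$. ∎

### 4.2. Proof of Theorems 1 and 2(a)

Extend the reference responses to an infinite sequence and condition on it. Its law does not depend on $p$ or $\theta^*$, so dominated convergence removes the conditioning at the end. For $\sin(\theta,\theta^*)=t$, let
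$$J_k(t)=I([\langle\theta,\mathbf x\rangle]_k;\ell_k(y))\le J(t).$$

**Lemma 2.** *Almost surely, $\liminf_k\inf_{t\le\delta}J_k(t)\ge J(\delta)$ for every $\delta$.*

*Proof.* Suppose $t_k\to t\le\delta$ along a subsequence. Realize the projections as $v_t=\sqrt{1-t^2}\,u+tg$. By the Glivenko–Cantelli theorem, $([v_{t_k}]_k/k,\ \ell_k(y)/k)$ converges almost surely to $(\Phi(v_t),F_y(y))$, where $F_y$ is the distribution function of $y$. The value $F_y(y)$ determines $y$ almost surely. Lower semicontinuity gives $\liminf J_k(t_k)\ge J(t)\ge J(\delta)$. ∎

**Lemma 3 (Selection).** *Fix $r'<r$ with $J(r')>J(r)$. If w.h.p. $\mathcal L$ contains a vector of error at most $r'$, then w.h.p. $\hat\theta$ has error less than $r$.*

*Proof.* Since $0\le-\log F_{k,i}\le3\log k$, Parseval's identity gives $\sum_j\|T_{a,j}\|_F^2\le9\log^2k$. Thus $\dim V_{k,i}\le K^8$ and $|\mathcal L|\le n^2$ for large $n$.

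By Hoeffding's inequality, w.h.p. all cell probabilities for all candidates are estimated within $n^{-1/5}$. Each table has at most $K(K+1)$ cells, so the empirical mutual informations are uniformly accurate to $o(1)$. By Lemma 2, the error $t$ of $\hat\theta$ satisfies
$$J(t)\ge J_K(t)\ge\inf_{t'\le r'}J_K(t')-o(1)>J(r).$$
Hence $t<r$. ∎

The next lemma converts a good forecast into a good direction without losing a constant factor. Let $R(F)=\mathbb E[-\log F(\ell_k(y)\mid\mathbf x)]$, evaluated on a fresh sample.

**Lemma 4 (Reduction).** *Fix $k$, and let $t=\operatorname{dist}(\theta^*,V_{k,i})$. As $K\to\infty$, uniformly in $i$, $\theta^*$ and the training data,*
$$R(F_{k,i})\ge H(\ell_k(y))-J(t)-o(1).$$

*Proof.* Write $V=V_{k,i}$ and $L_a=-\log F_{k,i}(a\mid\cdot)$. Let $\mathbf m$ and $\mathbf x_V$ be the projections of $\theta^*$ and $\mathbf x$ on $V$. Expand
$$W_a(u)=\mathbb P(\ell_k(y)=a\mid u)=\sum_jw_{a,j}\psi_j(u),$$
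and put $\bar W_a=\mathbb E[W_a(u)\mid\mathbf x_V]$. Since $\mathbb E[\psi_j(u)\mid\mathbf x_V]=\langle\Psi_j(\mathbf x),\mathbf m^{\otimes j}\rangle$,
$$\mathbb E[(W_a-\bar W_a)L_a]=\sum_{j\ge1}w_{a,j}\langle T_{a,j},\theta^{*\otimes j}-\mathbf m^{\otimes j}\rangle.$$

For $j\le K$, telescope the difference of tensor powers into $j$ terms. Each has one factor $\theta^*-\mathbf m\perp V$, and all factors have norm at most one. By symmetry of $T_{a,j}$ and the definition of $V$, the inner product is at most $jK^{-3}$ in absolute value. Using Cauchy–Schwarz for $j>K$, we get
$$\big|\mathbb E[(W_a-\bar W_a)L_a]\big|\le\frac1K+6\log k\,\Big(\sum_{j>K}w_{a,j}^2\Big)^{1/2}=o(1).$$
Gibbs' inequality, applied for each $\mathbf x$, now gives
$$R(F_{k,i})\ge\sum_a\mathbb E[\bar W_aL_a]-o(1)\ge H(\ell_k(y)\mid\mathbf x_V)-o(1).$$
Finally, $I(\ell_k(y);\mathbf x_V)\le I(y;\mathbf x_V)=J(t)$. ∎

*Proof of Theorem 1.* There is a fixed $c>0$ with
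$$J(\delta)-n^{-1}\log|\mathcal N|\ge J(r)+5c.$$
Take $\theta_0\in\mathcal N$ within $\delta$ of $\theta^*$. Let $P(a\mid j)$ be the conditional law of $\ell_k(y)$ given $[\langle\theta_0,\mathbf x\rangle]_k=j$. The table
$$Q(a\mid j)=k^{-3}\max\{1,\lceil(k^3-k-1)P(a\mid j)\rceil\}$$
is admissible and satisfies $Q\ge(1-(k+1)/k^3)P$. By Lemma 2, we can fix $k$ so large that the expert $(\theta_0,Q)$ has expected log-loss at most $H(\ell_k(y))-J(\delta)+2c$.

The product $\prod_iF_{k,i}(\ell_k(y_i)\mid\mathbf x_i)$ telescopes to the average likelihood of the experts. Its negative logarithm therefore exceeds the total loss of $(\theta_0,Q)$ by at most $\log|\mathcal N|+O_k(1)$. All losses lie in $[0,3\log k]$, so Azuma's inequality gives w.h.p.
$$\frac1n\sum_iR(F_{k,i})\le H(\ell_k(y))-J(r)-3c+o(1).$$

By Lemma 4, some $V_{k,i}$ is at a distance $t$ from $\theta^*$ with $J(t)\ge J(r)+2c$. Choose $r'$ with $J(r')=J(r)+c$. By continuity, $t$ is smaller than $r'$ by a fixed margin. The normalized projection of $\theta^*$ on $V_{k,i}$ has error $t$, so $\mathcal L$ contains a vector of error at most $t+1/K\le r'$. Lemma 3 finishes the proof. ∎

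*Proof of Theorem 2(a).* Use a net of radius $1/\log(p/s)$. By (6), $\log|\mathcal N|\le(1+o(1))\Lambda$. Apply Theorem 1 with a fixed $\delta$ for which $J(\delta)$ is sufficiently close to $J(0)$. ∎

### 4.3. Upper Bounds for Monotone Transfer

Proposition 1 is the case $w\equiv1$ of the following lemma.

**Lemma 5.** *In the setting of Proposition 1, for any nonrandom weights $w:\mathcal N\to(0,\infty)$, w.h.p.*
$$w(\check\theta)\sin^n(\check\theta,\theta^*)\le C^ne^{-nJ(\delta)}\sum_{\theta\in\mathcal N}w(\theta).$$

*Proof.* We first exhibit a good candidate. Let $c(z)$ round $z$ toward zero on $G$. This map is nondecreasing, so $(c(z_i))_i\in\mathcal Z$. By the mean value theorem,
$$|c(z)-z|\le\pi(1+z^2)/(2n).$$
Take $\theta_0\in\mathcal N$ within $\delta$ of $\theta^*$, and put $\xi_i=c(z_i)-\langle\theta_0,\mathbf x_i\rangle$. These variables are i.i.d. Since $n\delta\ge1$, we have $\mathbb E\log(1+|\xi_i-\epsilon_i|/\delta)\le C$. By (5),
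$$H(\lfloor\xi_i/\delta\rfloor)\le H(\lfloor\epsilon/\delta\rfloor)+C.$$
An interval of length $\delta$ meets at most $n\delta+2$ cells. Lemma 1(c) therefore gives
$$H(\operatorname{cell}(\xi_i))\le\log n-J(\delta)+C.$$

In the definition of $M$, take $P$ to be the law of $\operatorname{cell}(\xi_i)$. The variables $\log P(\operatorname{cell}(\xi_i))$ have variance $O(\log^2n)$. Also $|\xi_i|\le|\epsilon_i|+|u_i|+|\langle\theta_0,\mathbf x_i\rangle|$, so the law of large numbers gives $-\sum_i\log\mu(\xi_i)\le Cn$ w.h.p. Consequently, w.h.p.,
$$M(\boldsymbol\xi)\ge e^{nJ(\delta)-Cn}.\tag{7}$$

Next we control all candidates. The maximum defining $M$ is attained at the empirical cell frequencies, which have at most $\binom{3n-1}{n}\le8^n$ possible values. Each choice gives a probability density, so $\int M\le8^n$. Counting multisets likewise gives $|\mathcal Z|\le8^n$.

Condition on $(\mathbf X\theta^*,\boldsymbol\epsilon)$, which determines $\mathcal Z$. If $\sin(\theta,\theta^*)=t>0$, then $\mathbf X\theta$ has conditional density at most $t^{-n}$. Thus
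$$\mathbb E\sum_{\theta\in\mathcal N}\sum_{\hat{\mathbf z}\in\mathcal Z}w(\theta)\sin^n(\theta,\theta^*)\,M(\hat{\mathbf z}-\mathbf X\theta)\le64^n\sum_\theta w(\theta).$$
With probability at least $1-2^{-n}$, the double sum is at most $128^n\sum w$. Keep only the maximizing pair and use (7). ∎

*Proof of Theorem 3(a).* Since $J(\delta)\le\log(1/\delta)$, we have $n^*>s$. Using a fixed $\delta$ in (4) gives $\limsup n^*/\Lambda\le1/J(\delta)$, and hence $n^*=o(\Lambda)$.

Let $\delta^*$ witness (4) at $n^*$. Then $J(\delta^*)\ge\Lambda/n^*\to\infty$. For dyadic $\delta\in[\delta^*,2\delta^*]$, Lemma 1(a) and (6) give
$$J(\delta)\ge J(\delta^*)-\log2,\qquad\log|\mathcal N|\le(1+o(1))n^*J(\delta^*).$$
By Proposition 1, the corresponding candidate has error $o(1)$ w.h.p. Apply Lemma 3. ∎

*Proof of Corollary 2.* Lemma 1(c) gives $J(\delta)=(1-d+o(1))\log(1/\delta)$ as $\delta\to0$. Taking $\delta=1/s$ in (4) gives the upper bound. The witness $\delta^*$ tends to zero and is at least $1/n^*$, so
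$$(1-d+o(1))\,n^*\ge s+\Lambda/\log n^*.$$
Finally, $\log n^*\le\log(s\log p)=(1+o(1))\log s$. ∎

*Proof of the upper bound in Theorem 4.* Take $\delta=1/n$ and $w(\theta)=\max\{1,n\sin(\theta,\theta^*)\}^{-s}$. By a volume bound, each support has at most $(Cn\tau)^s$ net points of error at most $\tau$, for $\tau\ge1/n$. Summing over dyadic $\tau$ gives $\sum w\le e^{\Lambda+Cn}$. Let $t$ be the error of $\check\theta$. Since $J(1/n)=\log n$, Lemma 5 shows that either $t\le1/n$ or
$$(n-s)\log(nt)\le\Lambda+Cn.$$
The ratio $n/(n-s)$ is bounded, so the claim follows. ∎

### 4.4. Lower Bound for Finite Information

Both lower bounds use the following prior. Reserve one coordinate $\mathbf e_0$. From the others, form $s_0=s-1$ disjoint blocks of size $B=\lfloor(p-1)/s_0\rfloor$, so that $s_0\log B=(1+o(1))\Lambda$. Independently for each block $j$, choose a uniform coordinate $S_j$ and an amplitude $a_j$ uniform on $[1,1+\kappa]$. Set
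$$\mathbf v=\frac{1}{\|\mathbf a\|_2}\sum_ja_j\mathbf e_{S_j},\qquad\theta^*=\sqrt{1-t^2}\,\mathbf e_0+t\mathbf v.$$
Write $\pi$ for the law of $\mathbf v$, and $\pi_D$ for its posterior given $D$. For fixed $\rho_0>0$, let
$$E_{\mathbf v}=\{\mathbf v':\langle\mathbf v,\mathbf v'\rangle\ge\rho_0\}.$$
We analyze degraded data first and then restore the missing information.

**Lemma 6.**

*(a) If $\pi_D(E_{\mathbf v})\le e^{-c\Lambda}$ w.h.p., then for any further observation $D'$,*
$$\mathbb E\,\pi_{D,D'}(E_{\mathbf v})\le\frac{I(\mathbf v;D'\mid D)}{c\Lambda}+o(1).$$

*(b) If $\mathbb E\,\pi_{D,D'}(E_{\mathbf v})\to0$ for every $\rho_0>0$, then every estimator based on $(D,D')$ has error at least $(1-o_{\mathbb P}(1))t$.*

*Proof.* For (a), apply
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}$$
to the two posteriors. Their expected divergence is $I(\mathbf v;D'\mid D)$.

For (b), let $\mathbf v'$ be a posterior sample. Overlaps lie in $[0,1]$, so $\mathbb E\langle\mathbf v,\mathbf v'\rangle^2\to0$. Any unit vector $\tilde{\mathbf v}$ computed from the data then satisfies
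$$\mathbb E\langle\tilde{\mathbf v},\mathbf v\rangle^2\le\mathbb E\big\|\mathbb E[\mathbf v\mathbf v^T\mid D,D']\big\|_F\le\big(\mathbb E\langle\mathbf v,\mathbf v'\rangle^2\big)^{1/2}\to0.$$
Let $\tilde{\mathbf v}$ be the direction of the part of the estimator $\tilde\theta$ orthogonal to $\mathbf e_0$. Cauchy–Schwarz gives $\langle\tilde\theta,\theta^*\rangle^2\le1-t^2+t^2\langle\tilde{\mathbf v},\mathbf v\rangle^2$. ∎

We will also use the fact that a likelihood ratio $Z=dP/dQ$ satisfies
$$P\big(Z\le e^{-\sqrt\Lambda}\big)\le e^{-\sqrt\Lambda}.\tag{8}$$

*Proof of Theorem 2(b).* More samples can only help, so take $n=\lfloor(1-\eta)N(r)\rfloor$. Then $n=\Theta(\Lambda)$ and $s=o(n)$. Set $\kappa=0$. By continuity, fix $t>r$ with
$$n(J(0)-J(t))\le(1-\eta/2)\Lambda.$$
Given $\gamma>0$, choose a finite quantization $\ell=\ell(y)$ with $I(u;\ell)\ge J(0)-\gamma$. Let $J^\ell$ be its information profile. Put $D=(\mathbf X,\ell_1,\dots,\ell_n)$ and
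$$W_b(a\mid c)=\mathbb E_g\,\mathbb P(\ell=a\mid u=c+bg).$$

For a set $T$ of blocks, let $q=|T|/s_0$ and $b_T=t\sqrt{1-q}$. Let $c_{T,i}$ be the contribution of $\mathbf e_0$ and the blocks in $T$ to $\langle\theta^*,\mathbf x_i\rangle$.

Let $Z$ be the likelihood ratio of $D$ against the model $\ell_i\sim W_t(\cdot\mid c_{\emptyset,i})$. It is an integral over $\mathbf v'\sim\pi$. If $Z_E$ denotes the part over $E_{\mathbf v}$, then $\pi_D(E_{\mathbf v})=Z_E/Z$.

Condition on $\mathbf v$, the labels and the columns of $\mathbf X$ in the support of $\theta^*$. A vector $\mathbf v'$ agreeing with $\mathbf v$ exactly on $T$ uses fresh Gaussian columns elsewhere. Averaging over these columns gives
$$\mathbb E[Z_E\mid\cdot\,]\le\sum_{T:\,q\ge\rho_0}B^{-|T|}\prod_{i=1}^n\frac{W_{b_T}(\ell_i\mid c_{T,i})}{W_t(\ell_i\mid c_{\emptyset,i})}.\tag{9}$$

For each $T$, the variables $Y_i=\log W_{b_T}(\ell_i\mid c_{T,i})$ are i.i.d. and nonpositive, with mean $J^\ell(b_T)-H(\ell)$. Their second moment is at most the alphabet size. The one-sided bound
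$$\mathbb P\Big(\sum_i(Y_i-\mathbb EY_i)\ge na\Big)\le\exp\Big(-\frac{na^2}{2\,\mathbb EY_1^2}\Big)$$
and $s=o(n)$ show that w.h.p. all $2^{s_0}$ sums exceed their means by at most $o(n)$. Chebyshev's inequality handles the common denominator. The logarithm of each product in (9) is therefore at most
$$n\big(J^\ell(b_T)-J^\ell(t)\big)+o(n)\le qn\big(J^\ell(0)-J^\ell(t)\big)+o(n)\le q(1-\eta/2)\Lambda+o(n).$$
The first inequality is the convexity in Lemma 1(b). The second is data processing, conditional on the coordinate $\mathbf e_0$.

Markov's inequality and (8) now give $\pi_D(E_{\mathbf v})\le e^{-\eta\rho_0\Lambda/4}$ w.h.p. The constant in this exponent does not depend on $\gamma$. Moreover,
$$I(\mathbf v;\mathbf y\mid D)\le nI(u;y\mid\ell)\le n\gamma.$$
Apply Lemma 6(a), let $\gamma\to0$, and apply Lemma 6(b). Since $t>r$, the theorem follows. ∎

### 4.5. Lower Bound for Infinite Information

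We first construct a transfer that hides nearly all precision finer than $1/n$. Let $\tilde{\mathbf z}=\mathbf z+\mathbf w/n$, where $\mathbf w$ is an independent standard Gaussian vector. Put $D=(\mathbf X,\tilde{\mathbf z})$.

**Lemma 7.** *There is a random strictly increasing $f$, independent of everything else, for which $I(\mathbf v;\mathbf y\mid D)\le Cn$.*

*Proof.* Let $f$ be a two-sided stable subordinator of index $1/2$, with $f(0)=0$. It is almost surely strictly increasing. Its increments over disjoint intervals of lengths $\Delta_i$ are $\Delta_i^2L_i$, with $L_i$ i.i.d. copies of $g^{-2}$.

Let $O$ be the ordering of $0,z_1,\dots,z_n$, and let $\Delta_1,\dots,\Delta_n$ be the consecutive gaps. Then $\mathbf y$ is a function of $O$ and the variables
$$U_i=2\log(n\Delta_i)+\log L_i.$$
The variable $\log L_i$ has finite mean and differential entropy. Comparison with the Laplace density bounds the differential entropy of $U_i$ by $\log2+\mathbb E|U_i|$. Hence
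$$I(\mathbf v;\mathbf y\mid D)\le H(O\mid\tilde{\mathbf z})+Cn+2\sum_i\mathbb E|\log(n\Delta_i)|.$$

The $z_i$ are i.i.d. with density at most $(2\pi)^{-1/2}$. By (5), the integers $\lfloor nz_i\rfloor$ have total entropy $O(n)$ given $\tilde{\mathbf z}$. Given these integers, the remaining entropy of $O$ is at most the expected number of pairs sharing an integer, because $\log m!\le\binom m2$. This expectation is also $O(n)$.

The expected number of gaps shorter than $e^{-a}/n$ is at most $Cne^{-a}$. Integrating over $a>0$ bounds the negative parts of $\log(n\Delta_i)$ by $Cn$ in total. For the positive parts, let $\Delta_i'$ be the corresponding gap after applying $\arctan$. Then $\Delta_i\le(1+z^2)\Delta_i'$, where $z$ is the endpoint farther from zero. Consequently,
$$\sum_i\log^+(n\Delta_i)\le\pi n+\sum_i\log(1+z_i^2),$$
which has expectation $O(n)$. ∎

**Lemma 8.** *Let $n\to\infty$, $n=o(\Lambda)$ and $1/n\le t\le1$, where $t$ may vary. Suppose that for a fixed $\eta>0$,*
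$$n(J(b)-J(t))\le(1-\eta)\big(\Lambda+s\log(t/b)\big)\qquad\text{for all }b\in[1/n,t].\tag{10}$$
*Then, for a small fixed $\kappa>0$ and the transfer of Lemma 7, every estimator has error at least $(1-o_{\mathbb P}(1))t$.*

*Proof.* Choose $\kappa\in(0,1)$ with $(1-\kappa)/(1+\kappa)^2\ge1-\eta/2$. By Lemmas 6 and 7, it suffices to prove, for each $\rho_0>0$, that $\pi_D(E_{\mathbf v})\le e^{-c\Lambda}$ w.h.p. for some $c>0$.

*Step 1: the likelihood ratio.* Let $p_b$ be the density of $\epsilon+bg$, and let $P_b=p_b^{\otimes n}$. Subtracting the known contribution of $\mathbf e_0$ from $\tilde{\mathbf z}$ leaves
$$\boldsymbol\zeta=t\mathbf X\mathbf v+\boldsymbol\epsilon+\mathbf w/n.$$
With $\tilde t^2=t^2+n^{-2}$, we have $\pi_D(E_{\mathbf v})=Z_E/Z$, where
$$Z=\int\frac{P_{1/n}(\boldsymbol\zeta-t\mathbf X\mathbf v')}{P_{\tilde t}(\boldsymbol\zeta)}\,\pi(d\mathbf v')$$
and $Z_E$ is the integral over $E_{\mathbf v}$. Condition on $(\mathbf v,\mathbf X\mathbf v,\boldsymbol\epsilon,\mathbf w)$. If $\langle\mathbf v,\mathbf v'\rangle=\rho$, the numerator has conditional mean
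$$P_b(\boldsymbol\zeta-t\rho\mathbf X\mathbf v),\qquad b^2=n^{-2}+t^2(1-\rho^2).$$

*Step 2: a bound uniform in $\rho$.* Choose dyadic $\beta\in[2b,4b]$. The inequality $\|\mathbf a+\mathbf e\|^2\ge\|\mathbf a\|^2/2-\|\mathbf e\|^2$, applied to Gaussian kernels, gives
$$P_b(\mathbf q+\mathbf e)\le4^ne^{\|\mathbf e\|^2/(2b^2)}P_\beta(\mathbf q)\qquad\text{for all }\mathbf q,\mathbf e.$$
Take $\mathbf q=\boldsymbol\epsilon+\beta\mathbf g$, with an auxiliary standard Gaussian vector $\mathbf g$. W.h.p., the vectors $\mathbf w$, $\mathbf X\mathbf v$ and $\mathbf g$ all have norm at most $2\sqrt n$. Then $\boldsymbol\zeta-t\rho\mathbf X\mathbf v$ is within $12b\sqrt n$ of $\mathbf q$, for every $\rho\in[0,1]$.

The variable $Y=\log p_\beta(\epsilon+\beta g)$ has mean $-h(\beta)$, and $0\le Y^+\le\log n$. Writing $-\log p_\beta=-\log\mu+\log(\mu/p_\beta)$ and using the logarithmic moment shows that $\mathbb EY^-\le C$. Apply Hoeffding's inequality to $Y^+$ for the $O(\log n)$ values of $\beta$. W.h.p., for all of them,
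$$\log P_\beta(\boldsymbol\epsilon+\beta\mathbf g)\le-nh(\beta)+Cn.$$
The same decomposition, with Markov's inequality for the negative parts, gives $-\log P_{\tilde t}(\boldsymbol\zeta)\le nh(\tilde t)+O_{\mathbb P}(n)$.

Now $h$ is nondecreasing, $h(\tilde t)\le h(t)+C$, and $n=o(\Lambda)$. With $\bar b=\min(b,t)$, we conclude that w.h.p.
$$\mathbb E[Z_E\mid\cdot\,]\le e^{o(\Lambda)}\int_{\rho\ge\rho_0}e^{n(J(\bar b)-J(t))}\,\pi(d\mathbf v').\tag{11}$$

*Step 3: the prior mass of an overlap.* An overlap of at least $\rho$ requires the supports to agree in at least $\rho s_0/(1+\kappa)^2$ blocks. This has probability at most
$$\exp\big(-\rho\Lambda/(1+\kappa)^2+o(\Lambda)\big).\tag{12}$$
The overlap is also at most the cosine of the angle between $\mathbf a$ and $\mathbf a'$. So if $\sqrt{1-\rho^2}\le\tau$, then $\mathbf a'$ lies within $2\tau\sqrt{s_0}$ of the line through $\mathbf a$. Dividing the volume of this tube inside the cube by $\kappa^{s_0}$ bounds the probability by
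$$(C/\kappa)^{s}\,\tau^{s-2}.\tag{13}$$
The support event and the amplitude event are independent.

*Step 4: integration.* On $\rho_0\le\rho\le1-\kappa$, Lemma 1(a) gives $J(\bar b)-J(t)\le\frac12\log(1/\kappa)$. By (12), this range contributes at most $e^{-\rho_0\Lambda/4+o(\Lambda)}$ to (11).

Split the range $\rho>1-\kappa$ into $O(\log n)$ classes $b_j\le\bar b<2b_j$, where $b_j=2^j/n\le t$. In such a class, $\sqrt{1-\rho^2}\le2b_j/t$. By (10), (12) and (13), its contribution is at most
$$\exp\Big(-\frac\eta2\Lambda+o(\Lambda)-(\eta s-2)\log\frac t{b_j}\Big)\le e^{-\eta\Lambda/3}.$$
Markov's inequality and (8) finish the proof. ∎

*Proof of Theorem 3(b).* We may take $n=\lfloor(1-\eta)n^*\rfloor$. Minimality in (4) gives
$$(n^*-1)J(b)<\Lambda+s\log(1/b)\qquad\text{for all }b\in[1/n,1].$$
Thus (10) holds with $t=1$ and slack $\eta/2$. By Lemma 8, the error tends to one in probability when averaged over $\theta^*$ and $f$. The worst case is at least as bad. ∎

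*Proof of the lower bound in Theorem 4.* Let $t=\min\{1,n^{-1}e^{(1-\eta)\Lambda/(n-s)}\}$. For $b\in[1/n,t]$,
$$J(b)-J(t)=\log(t/b)\le(1-\eta)\Lambda/(n-s).$$
Since $n-(1-\eta^2)s\le(1+\eta)(n-s)$, condition (10) holds with slack $\eta^2$. Apply Lemma 8. ∎

## 5. Conclusion

We have expressed the number of Gaussian measurements needed by a sparse SIM through its information profile. With finite information, one estimator based on comparisons matches an estimator that knows the channel, including the leading constant. With infinite information and a monotone transfer, the threshold falls below the Gaussian width scale, and the unknown transfer enters only through the restriction $\delta\ge1/n$ in (4). Our estimators search exponentially large nets. We do not determine the corresponding thresholds for polynomial-time algorithms or for non-Gaussian measurements.
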